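# The Minimax Value of Observing the Inner Function in Composite Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study noise-free minimization of $f(x)=g(h(x))$ over $[0,1]^d$. The outer function $g$ is known, non-constant, locally Lipschitz and semialgebraic. The inner function $h$ lies in a sufficiently large ball of a vector-valued Matérn reproducing kernel Hilbert space of smoothness $\nu$. When $h(x)$ is observed, accuracy $\varepsilon$ costs $\Theta(\varepsilon^{-d/\nu})$ evaluations in the worst case. We ask how this changes when only $f(x)$ is observed.

The answer is governed by a one-sided Remez inequality for $g$ along polynomial curves. If this inequality holds with exponent one, then observing $h$ saves only a constant factor, even when $f$ is not differentiable. This covers every convex piecewise linear $g$ and the Euclidean norm. If it fails, and $g$ is piecewise linear or satisfies a level-set error bound, then observing $h$ saves a power of $1/\varepsilon$ for all large $\nu$.

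For norms and translation-equivariant $g$, we show that the ratio of the two complexity exponents tends to $1/\theta(g)$ as $\nu\to\infty$, where $\theta(g)$ is the best exponent in the inequality. This limit is $1$ for the maximum of the outputs, $2$ for the mean plus the standard deviation of three or more outputs, $r$ for the largest eigenvalue of a symmetric $r\times r$ matrix, and infinite for the minimum of two outputs.

## 1. Introduction

Many expensive objectives have the form $f(x)=g(h(x))$, where a simulator or an experiment returns a vector $h(x)$ and a known formula $g$ turns it into a score. Astudillo and Frazier (2019) proposed to model $h$, rather than $f$, with a Gaussian process (GP), and reported large gains over standard Bayesian optimization (BO). They attributed these gains to information that is present in $h(x)$ and absent from $f(x)$.

Their method differs from standard BO in two ways: it knows $g$, and it observes $h$. This paper isolates the second difference. We compare the best policy that observes $h$ with the best policy that has the same prior knowledge but observes only $f$.

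If $g$ is smooth, then $f$ is as smooth as $h$, and the two worst-case rates agree. However, norms, penalties, worst-case losses and risk measures all have kinks. For these, $f$ may be merely Lipschitz, however smooth $h$ is. Observing $h$ gives a cost of order $\varepsilon^{-d/\nu}$, whereas treating $f$ as a Lipschitz function gives $\varepsilon^{-d}$.

It turns out that similar-looking kinks can have very different costs. From scalar observations, $\max(h_1,h_2)$ can be minimized with $O(\varepsilon^{-d/\nu})$ evaluations. Minimizing $\min(h_1,h_2)$ requires $\Omega(\varepsilon^{-d/2})$ evaluations for every $\nu$.

We identify the property of $g$ responsible for this difference. For locally Lipschitz semialgebraic $g$, and $h$ in a sufficiently large Matérn ball, we prove three results.

1. A one-sided Remez inequality for $g$ implies that observing $h$ is worth at most a constant factor. Under a level-set error bound, failure of the inequality implies a polynomial gap for all large $\nu$.
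2. For norms and translation-equivariant $g$, the best exponent in this inequality determines the gap exactly in the limit $\nu\to\infty$.
3. For piecewise linear $g$, an explicit condition on directional derivatives decides whether there is a gap, for every $\nu>2$.

All results concern the number of evaluations as $\varepsilon\to0$, with $g$, $d$, $\nu$ and the ball fixed.

## 2. Related Work

### 2.1 Related Methodological Literature

Astudillo and Frazier (2019) proved consistency of expected improvement for composite functions. Astudillo and Frazier (2021) survey the grey-box methods that followed. Regret bounds for optimistic policies that observe intermediate outputs appear in Sussex et al. (2023) and Xu et al. (2023). For a single noise-free Matérn function, the minimax rate is due to Bull (2011); see Novak (1988) for earlier results on smoothness classes.

The closest work is Ye et al. (2026), which makes the same comparison in a Bayesian setting. It shows that observing $h$ and observing $f$ give the same posterior on $f$ when $g$ is bijective, or when $g$ is affine and the covariance is separable. Its experiments suggest that composite modeling helps most outside these cases. We show that the dividing line for worst-case rates lies elsewhere. To our knowledge, neither this dividing line nor the exponent of the gap was previously known.

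Methods that exploit composite structure to find stationary points are studied by Drusvyatskiy and Paquette (2019) and surveyed by Larson et al. (2019). They have access to the inner function. In one dimension, adaptive sampling is known to recover smooth approximation rates in the presence of singularities (Plaskota et al., 2008). Our lower bounds show that this does not extend to global optimization of general piecewise smooth functions.

Our policy borrows two ideas. The first is the halving algorithm (Littlestone, 1988), combined with a small set of queries that tests the majority prediction (Hegedűs, 1995; Hellerstein et al., 1996). Amin et al. (2011) use a related argument for optimization over finite classes. The second is to subdivide smooth charts of a semialgebraic set until they are nearly polynomial (Yomdin, 1987; Gromov, 1987; Pila and Wilkie, 2006). Our lower bound uses derivative estimates for algebraic functions away from their complex singularities, a standard device in that literature (Yomdin, 2015).

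### 2.2 Related Application Literature

In simulator calibration, $g(y)=\|y-y_{\rm obs}\|$ for some norm (Astudillo and Frazier, 2019). In risk-averse design, $h$ lists the losses under several scenarios, and $g$ is a risk measure such as value-at-risk or conditional value-at-risk (CVaR) (Cakmak et al., 2020). Penalty formulations of constrained problems have $g(y)=y_1+G(y_2,\dots,y_m)$. The last two classes are translation-equivariant in the sense defined below, so Theorem 2 applies to the locally Lipschitz semialgebraic members of all three.

## 3. Problem Description and Benchmark Rate

Let $\mathcal X=[0,1]^d$. The problem is
$$\min_{x\in\mathcal X} f(x),\qquad f=g\circ h .$$
Throughout, $g:\mathbb R^m\to\mathbb R$ is non-constant, locally Lipschitz and *semialgebraic*: its graph is a finite Boolean combination of polynomial inequalities.

For $\nu,B>0$, let $\mathcal H_B$ be the ball of radius $B$ in the Sobolev space $H^{\nu+d/2}(\mathcal X;\mathbb R^m)$. Up to equivalence of norms, this space is the reproducing kernel Hilbert space of $m$ independent Matérn-$\nu$ GPs (Bull, 2011).

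A policy knows $g$, $\nu$ and $B$. It makes at most $n$ adaptive, possibly randomized, exact evaluations and returns a point $\hat x$. It is *$\varepsilon$-accurate* if, for every $h\in\mathcal H_B$,
$$\mathbb P\big(f(\hat x)\le \min f+\varepsilon\big)\ge 2/3 .$$
Let $N_h(\varepsilon)$ be the least $n$ for which such a policy exists when an evaluation reveals $h(x)$. Let $N_f(\varepsilon)$ be the least $n$ when it reveals only $f(x)$. Clearly $N_h\le N_f$.

Our upper bounds hold for every $B$ and use deterministic policies. Our lower bounds allow randomization and hold for *large $B$*, meaning $B\ge B_0(g,\nu,d)$. Some such condition is needed, since $h$ must be able to reach the relevant points of $g$.

The benchmark rate is standard.

**Proposition 1.** *For large $B$, $N_h(\varepsilon)=\Theta(\varepsilon^{-d/\nu})$.*

We therefore measure the value of observing $h$ by
$$\beta(g,\nu,d)=\sup_{B>0}\ \limsup_{\varepsilon\to0}\frac{\log N_f(\varepsilon)}{\log \varepsilon^{-d/\nu}}\ \ge 1 .$$

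## 4. Our Approach

Section 4.1 defines the property of $g$ that controls $N_f$. Section 4.2 states the main results, and Section 4.3 outlines the policy.

### 4.1 The One-Sided Remez Property

Scalar observations are uninformative when $f$ can look flat while concealing a narrow well. The following property limits the depth of such a well along polynomial curves.

**Definition 1.** Let $\theta\in(0,1]$. We say that $g$ has the *one-sided Remez property* $\mathrm{OSR}(\theta)$ if, for every $k\in\mathbb N$ and $R>0$, there is $K\ge2$ such that the following holds. For every polynomial $p:[0,1]\to\mathbb R^m$ of degree at most $k$ with $\sup\|p\|\le R$, every $c\in\mathbb R$ and every $\tau\in[0,1]$,
$$\sup_{s\in[1/K,1]}|g(p(s))-c|\le\tau\quad\Longrightarrow\quad g(p(0))\ge c-K\tau^\theta .$$
Let $\theta(g)$ be the supremum of such $\theta$, with $\theta(g)=0$ if there is none.

The property weakens as $\theta$ decreases. It involves neither $d$ nor $\nu$. It is one-sided because narrow peaks do no harm in minimization.

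We call $g$ *translation-equivariant* if, for some $e\in\mathbb R^m$, $g(y+te)=g(y)+t$ for all $y$ and $t$. We call $g$ a *norm* if $g(y)=\|y-y_{\rm obs}\|_*$ for some norm $\|\cdot\|_*$ and some $y_{\rm obs}$.

We call $g$ *regular* if, for every $R$, there is $C$ such that
$$\operatorname{dist}\big(y,\{g=g(y')\}\big)\le C|g(y)-g(y')|\quad\text{whenever }\|y\|,\|y'\|\le R,\ \|y-y'\|\le 1/C .$$
Translation-equivariant functions are regular, as one sees by moving $y$ along $e$. Norms are regular, as one sees by rescaling $y-y_{\rm obs}$, or by moving to $y'$ if $y=y_{\rm obs}$.

### 4.2 Theoretical Analysis

Our first result determines when observing $h$ is worth only a constant factor.

**Theorem 1.**

*(a) If $g$ has $\mathrm{OSR}(1)$, then $N_f(\varepsilon)=O(\varepsilon^{-d/\nu})$ for all $\nu$, $d$ and $B$.*

*(b) If $g$ is regular and does not have $\mathrm{OSR}(1)$, then there are $\gamma,\nu_0>0$ such that $N_f(\varepsilon)=\Omega(\varepsilon^{-(1+\gamma)d/\nu})$ for all $\nu\ge\nu_0$, all $d$, and large $B$.*

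Our second result gives the size of the gap.

**Theorem 2.** *Let $g$ be translation-equivariant or a norm. Then $\beta(g,\nu,d)\le1/\theta(g)$ for all $\nu$ and $d$. Moreover, for every $d$,*
$$\lim_{\nu\to\infty}\beta(g,\nu,d)=\frac1{\theta(g)}\in[1,\infty].$$

Thus, for large $\nu$, $\theta(g)$ is the fraction of the smoothness of $h$ that remains usable when only $f$ is observed.

For piecewise linear $g$, the criterion becomes explicit and regularity is not needed. Write $g'(y;u)$ for the one-sided directional derivative. A *trap* is a triple $(y,u,v)$ such that $s\mapsto g'(y;u+sv)$ is constant for large $s$, with a value strictly greater than $g'(y;u)$.

**Theorem 3.** *Let $g$ be continuous and piecewise linear with finitely many pieces.*

*(a) If $g$ has no trap, then it has $\mathrm{OSR}(1)$. Hence $N_f(\varepsilon)=\Theta(\varepsilon^{-d/\nu})$ for all $\nu$, $d$ and large $B$.*

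*(b) If $g$ has a trap, then $\theta(g)=0$, and $N_f(\varepsilon)=\Omega(\varepsilon^{-d/2})$ for all $\nu$, $d$ and large $B$.*

The upper bounds in Proposition 1 and Theorems 1 and 2 are proved in Appendix A, and the lower bounds in Appendix B. Theorem 3 is proved in Appendix C.

### 4.3 The Policy and Its Cost

On a small cube, $h$ is close to a polynomial. The policy keeps a finite set of candidate polynomials and predicts $f$ by a median $F$ of their composite values. Any substantial disagreement between $f$ and $F$ eliminates a quarter of the candidates.

The difficulty is to test $F$ with few evaluations. A uniform approximation of $f$ is too expensive, because $f$ may have narrow peaks. Instead, we cover the cube by curved patches adapted to $F$. By the one-sided Remez property, agreement at a bounded number of points on a patch gives a lower bound for $f$ on the whole patch.

This yields the right exponent. To remove the remaining overhead in Theorem 1, we first screen larger cubes, on most of which a Sobolev function is already close to a polynomial.

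The policy is a device for bounding evaluation complexity. Its constants may be very large, and we make no claim about its running time.

## 5. Examples

**Proposition 2.**

*(a) Every maximum of finitely many polynomials has $\mathrm{OSR}(1)$. So does $\|y-y_{\rm obs}\|_2$.*

*(b) The largest eigenvalue of a symmetric $r\times r$ matrix has $\theta(g)=1/r$.*

*(c) The mean plus the standard deviation of $m\ge3$ outputs has $\theta(g)=1/2$.*

*(d) The $j$-th smallest of $m$ outputs has a trap whenever $j<m$. If $d+1\le j\le m-d$ and $\nu>1$, then $N_f(\varepsilon)=\Theta(\varepsilon^{-d})$ for large $B$.*

The proof is in Appendix D. The table lists the consequences for large $B$. In every row, $N_h=\Theta(\varepsilon^{-d/\nu})$.

| Outer function | Cost with scalar observations |
|---|---|
| $\ell_1$, $\ell_2$ or $\ell_\infty$ calibration error | $\Theta(\varepsilon^{-d/\nu})$ |
| Maximum, CVaR, exact $\ell_1$ penalty | $\Theta(\varepsilon^{-d/\nu})$ |
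| Mean plus standard deviation, $m\ge3$ | $\beta\le2$, and $\beta\to2$ as $\nu\to\infty$ |
| Largest eigenvalue, $r\times r$ | $\beta\le r$, and $\beta\to r$ as $\nu\to\infty$ |
| Minimum of two outputs | $\Omega(\varepsilon^{-d/2})$ |
| Median of $2d+1$ outputs, $\nu>1$ | $\Theta(\varepsilon^{-d})$ |

Convexity of $g$ does not decide the question, since the first four rows are all convex.

The result for the Euclidean norm also applies to least squares. Suppose that $f=\|h-y_{\rm obs}\|_2^2$ and that an exact fit exists. Applying Theorem 1 to $\sqrt f$ shows that $O(\varepsilon^{-d/(2\nu)})$ scalar evaluations suffice. Hence the faster rate for problems with an exact fit does not require observing the residuals.

## 6. Conclusion and Future Work

We have related the worst-case value of observing the inner function to a one-dimensional inequality for the outer function. For $\ell_1$, $\ell_2$ and $\ell_\infty$ calibration, and for polyhedral convex risk measures, knowing $g$ already gives the optimal rate. For quantiles, eigenvalues and mean–deviation objectives of sufficiently smooth outputs, no policy based on scalar observations attains that rate.

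Three questions remain open here. Theorem 2 identifies $\beta$ only in the limit $\nu\to\infty$ when $\theta(g)<1$. We do not have a converse to Theorem 1(a) for outer functions that are neither regular nor piecewise linear. Finally, we have not determined how the constant factor depends on $g$ and $d$, which matters at practical budgets.

## References

- Amin, K., Kearns, M., and Syed, U. (2011). Bandits, query learning, and the haystack dimension. *COLT*.
- Astudillo, R. and Frazier, P. I. (2019). Bayesian optimization of composite functions. *ICML*.
- Astudillo, R. and Frazier, P. I. (2021). Thinking inside the box: a tutorial on grey-box Bayesian optimization. *Winter Simulation Conference*.
- Binyamini, G. and Novikov, D. (2020). The Yomdin–Gromov algebraic lemma revisited. arXiv:2009.02082.
- Bochnak, J., Coste, M., and Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer.
- Bull, A. D. (2011). Convergence rates of efficient global optimization algorithms. *JMLR* 12.
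- Cakmak, S., Astudillo, R., Frazier, P. I., and Zhou, E. (2020). Bayesian optimization of risk measures. *NeurIPS*.
- Drusvyatskiy, D. and Paquette, C. (2019). Efficiency of minimizing compositions of convex functions and smooth maps. *Math. Program.* 178.
- Dupont, T. and Scott, R. (1980). Polynomial approximation of functions in Sobolev spaces. *Math. Comp.* 34.
- Goldberg, P. and Jerrum, M. (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18.
- Gromov, M. (1987). Entropy, homology and semialgebraic geometry. *Astérisque* 145–146.
- Haussler, D. and Welzl, E. (1987). ε-nets and simplex range queries. *Discrete Comput. Geom.* 2.
- Hegedűs, T. (1995). Generalized teaching dimensions and the query complexity of learning. *COLT*.
- Hellerstein, L., Pillaipakkamnatt, K., Raghavan, V., and Wilkins, D. (1996). How many queries are needed to learn? *J. ACM* 43.
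- Larson, J., Menickelly, M., and Wild, S. M. (2019). Derivative-free optimization methods. *Acta Numerica* 28.
- Littlestone, N. (1988). Learning quickly when irrelevant attributes abound. *Machine Learning* 2.
- Novak, E. (1988). *Deterministic and Stochastic Error Bounds in Numerical Analysis*. Springer.
- Pila, J. and Wilkie, A. J. (2006). The rational points of a definable set. *Duke Math. J.* 133.
- Plaskota, L., Wasilkowski, G. W., and Zhao, Y. (2008). The power of adaption for approximating functions with singularities. *Math. Comp.* 77.
- Sussex, S., Makarova, A., and Krause, A. (2023). Model-based causal Bayesian optimization. *ICLR*.
- Vapnik, V. and Chervonenkis, A. (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.* 16.
- Xu, W., Jiang, Y., Svetozarevic, B., and Jones, C. N. (2023). Bayesian optimization of expensive nested grey-box functions. Preprint.
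- Ye, R., Goli, S., Ali, M., Buathong, P., and Frazier, P. I. (2026). Investigating composite modeling in multi-objective Bayesian optimization for scientific design. arXiv:2611.13565.
- Yomdin, Y. (1987). Volume growth and entropy. *Israel J. Math.* 57.
- Yomdin, Y. (2015). Smooth parametrizations in dynamics, analysis, diophantine and computational geometry. *Japan J. Indust. Appl. Math.* 32.

## Appendix A. Upper Bounds

### A.1 Basic Definitions and Assumptions

The published results that we use are stated as Facts 1–5 in Appendix E. Constants $C$ may change from line to line. They may depend on $g,\nu,d,B$ and on fixed auxiliary parameters, but never on $h$, the cube under consideration, or the working precision $\tau$. We take $\tau$ sufficiently small.

Let $k_0=\lceil\nu+d/2\rceil$, and let $R_0$ bound $\sup\|h\|$ over $\mathcal H_B$. For a cube $Q\subset\mathcal X$, let $E_Q(h)$ be the error of best uniform approximation of $h$ on $Q$ by polynomials of degree at most $k_0$. Let $\mathcal P_Q$ be the set of such polynomials bounded by $2R_0$ on $Q$. It contains the best approximants. If $Q$ has side $a$, equivalence of norms shows that members of $\mathcal P_Q$ are bounded by $C$ and are $C/a$-Lipschitz on the concentric cube $2Q$.

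Call $Q$ *good* if $E_Q(h)\le\tau$. By Fact 1, there is $\delta\asymp\tau^{1/\nu}$, with $1/\delta$ a power of two, such that all cubes of side $\delta$ are good for all $h\in\mathcal H_B$. The cubes of the $\delta$-grid are called *small cubes*.

If $h$ is observed, polynomial interpolation at a fixed pattern of points in each small cube recovers $h$, and hence $f$, within $C\tau$. This proves the upper bound in Proposition 1.

For the rest of this appendix only $f$ is observed, and we assume one of the following.

- **Case I:** $\theta=1$ and $g$ has $\mathrm{OSR}(1)$.
- **Case II:** $g$ has $\mathrm{OSR}(\theta)$ and is translation-equivariant or a norm.

On a cube $Q$, the policy maintains a candidate set $V\subset\mathcal P_Q$. Initially $V$ is a $\tau$-cover of $\mathcal P_Q$ in the uniform norm, with $\log|V|\le C\log(1/\tau)$. Let $\Lambda$ be twice a Lipschitz constant of $g$ on the ball of radius $2R_0$. An evaluation at $x$ *eliminates* every $P\in V$ with $|g(P(x))-f(x)|>\Lambda\tau$.

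If $Q$ is good, some $P^\circ\in V$ satisfies
$$|g\circ P^\circ-f|\le\Lambda\tau\quad\text{on }Q,\tag{1}$$
and this candidate is never eliminated.

### A.2 Preliminary Results

We first construct a prediction of bounded complexity whose errors eliminate many candidates.

**Lemma A.1.** *There is a constant $J$ with the following property. For every nonempty $V$, there is a pointwise median $F$ of at most $J$ functions $g\circ P_i$, $P_i\in V$, such that any evaluation with $|f(x)-F(x)|>\Lambda\tau$ eliminates at least a quarter of $V$.*

*Proof.* Rescale $Q$ to the unit cube. The sets $\{P:g(P(x))\le u\}$ and $\{P:g(P(x))\ge u\}$, indexed by $(x,u)$, form a semialgebraic family. By Fact 3, some list of at most $J$ members of $V$ reproduces the proportion of $V$ in each such set within $1/4$.

Let $F$ be the lower median of the corresponding functions. At each $x$, at least a quarter of $V$ has $g(P(x))\le F(x)$, and at least a quarter has $g(P(x))\ge F(x)$. One of these two groups is eliminated. ∎

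We call such an $F$ a *reference function*. Reference functions are continuous and uniformly bounded. After rescaling $Q$, they belong to one fixed semialgebraic family.

Next we turn the one-dimensional property into a finite test in dimension $d$.

**Lemma A.2.** *Given $k$ and $R$, let $K$ be as in Definition 1. There is a finite set $\Gamma\subset[0,1]^d$ with the following property. If $p:[0,1]^d\to\mathbb R^m$ is a polynomial of degree at most $k$ bounded by $R$, and $|g\circ p-c|\le\xi\le1$ on $\Gamma$, then $g\circ p\ge c-K\xi^\theta$ on $[0,1]^d$.*

*Proof.* The sets $E=\{u\in[0,1]^d:|g(p(u))-c|>\xi\}$ form a semialgebraic family. Hence each meets each line in at most $D$ intervals, for a constant $D$. Put $s_0=K^{-2D-1}$. By Fact 3, there is a finite $\Gamma$ meeting every such set of volume at least $s_0^{d+1}$. Under the hypothesis, therefore, $\operatorname{vol}(E)<s_0^{d+1}$.

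Fix $u$, and draw $u'$ uniformly from the cube. For $s\in[s_0,1]$,
$$\mathbb P\big(u+s(u'-u)\in E\big)\le s_0^{-d}\operatorname{vol}(E)<s_0 .$$
So for some $u'$, the set $\{s\in[s_0,1]:u+s(u'-u)\in E\}$ has length less than $s_0$. It consists of at most $D$ intervals.

Each of the $2D+1$ intervals $I_j=[K^{-j-1},K^{-j}]$, $0\le j\le2D$, has length at least $s_0$. An interval shorter than $s_0$ meets at most two of them, so some $I_j$ is avoided. Apply $\mathrm{OSR}(\theta)$ to $s\mapsto p(u+sK^{-j}(u'-u))$. ∎

We apply this test through maps $\phi:[0,1]^d\to Q$, which we call *patches*.

**Lemma A.3.** *Fix an integer $l\ge2$. Let $Q$ have side $a$, let $T\subset Q$ be compact, and let $w:T\to[-C,C]$ be continuous. Suppose that, after rescaling $Q$, the graph of $w$ belongs to a fixed semialgebraic family. For every integer $n\ge\tau^{-1/(l-1)}$, the set $T$ is the union of the images of at most $Cn^d$ patches $\phi$ such that:*

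*(i) each image lies in a cube of side $da/n$;*

*(ii) for every $h\in\mathcal H_B$, both $h\circ\phi$ and $w\circ\phi$ are uniformly within $C(\tau+(a/n)^\nu)$ of polynomials of degree at most $k_0l$ that are bounded by $C$.*

*Proof.* Apply Fact 4 to the rescaled graph of $w$. Divide the domain of each chart into $n^d$ equal cubes, and reparametrize each by $[0,1]^d$. In the original coordinates this gives maps $(\phi,w\circ\phi)$. The bound on first derivatives places the image of $\phi$ in a cube $Q'\subset Q$ of side $da/n$.

By Taylor's theorem, $w\circ\phi$ is within $Cn^{-l}\le C\tau$ of a polynomial of degree less than $l$. Likewise, $\phi$ is within $Can^{-l}\le C\tau a/n$ of such a polynomial $\pi$. In particular, $\pi$ takes values in $2Q'$.

Let $P$ be a best approximant to $h$ on $Q'$. Then
$$\|h\circ\phi-P\circ\pi\|\le E_{Q'}(h)+C(n/a)\|\phi-\pi\|\le C(a/n)^\nu+C\tau .\qquad∎$$

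The next lemma is the main step.

**Lemma A.4.** *Fix $\eta>0$, and let $L$ be the power of two in $[\tau^{-\eta},2\tau^{-\eta})$. There is a finite set $\Gamma$, independent of $\tau$, with the following property. Let $Q$ have side $a\le L\delta$, let $F$ be a reference function on $Q$, and put $\mu=\min_QF$. Then there are at most $C\log(1/\tau)$ families of patches $\Phi_j$, whose images together cover $Q$, and integers $n_j\le L$, such that:*

*(i) $|\Phi_j|\le Cn_j^d$, and each patch in $\Phi_j$ has its image in a cube of side $da/n_j$;*

*(ii) in Case I, $\sum_jn_j^d\le CL^d$;*

*(iii) for every $h\in\mathcal H_B$ and every patch $\phi$, if $|f-F|\le3\Lambda\tau$ on $\phi(\Gamma)$, then $f\ge\mu-C\tau^\theta$ on the image of $\phi$.*

*Proof.* Choose $l$ with $\eta(l-1)\ge2$, so that Lemma A.3 applies to every $n\ge\sqrt L$. For $n\le L$, its approximation error is at most $C\tau(L/n)^\nu$. Take $\Gamma$ and $K$ from Lemma A.2, with degree $2k_0l$ and a radius that bounds the polynomials below. This radius does not depend on the choice of the sets $T_j$.

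*Case I.* Fix $\kappa\in(0,1/(2K)]$ so small that $\kappa(\max F-\mu+1)\le1/2$ for all reference functions. For $j\ge0$, put $u_j=(1+\kappa)^j\tau$ and
$$T_j=\{x\in Q:u_j\le F(x)-\mu+\tau\le u_{j+1}\},\qquad n_j=\Big\lceil\max\big\{\sqrt L,\ L(1+\kappa)^{-j/(2\nu)}\big\}\Big\rceil .$$
Only $O(\log(1/\tau))$ of these sets are nonempty, and they cover $Q$. Apply Lemma A.3 to each of them, with $w=0$ and $n=n_j$. This gives (i). Summing a geometric series gives (ii):
$$\sum_jn_j^d\le CL^d+CL^{d/2}\log(1/\tau)\le CL^d .$$

For $\phi\in\Phi_j$, the map $h\circ\phi$ is within $C\tau(1+\kappa)^{j/2}=C\sqrt{\tau u_j}$ of a polynomial $p$. Put $c=\mu-\tau+u_j$. The hypothesis of (iii) gives
$$|g\circ p-c|\le\kappa u_j+C\sqrt{\tau u_j}\le1\quad\text{on }\Gamma .$$
By Lemma A.2, on all of $[0,1]^d$,
$$f\circ\phi\ \ge\ c-K\kappa u_j-C\sqrt{\tau u_j}\ \ge\ \mu+\tfrac12u_j-C\sqrt{\tau u_j}\ \ge\ \mu-C\tau .$$

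*Case II, $g$ translation-equivariant.* Apply Lemma A.3 with $T=Q$, $w=F$ and $n=L$. The map $(h-Fe)\circ\phi$ is within $C\tau$ of a bounded polynomial $p$. Therefore $g\circ p=(f-F)\circ\phi+O(\tau)$. Lemma A.2 with $c=0$ gives $f\ge F-C\tau^\theta$ on the image of $\phi$.

*Case II, $g$ a norm.* Take every $n_j=L$. On $T_0=\{F\le\tau\}$, use $w=0$. Here (iii) is immediate from $f\ge0\ge F-\tau$.

For $j\ge1$, put $c=2^{j-1}\tau$, $T_j=\{c\le F\le2c\}$ and $w=c/F\in[1/2,1]$. The map $y_{\rm obs}+(w\,(h-y_{\rm obs}))\circ\phi$ is within $C\tau$ of a bounded polynomial $p$ of degree at most $2k_0l$. By homogeneity, $g\circ p=(wf)\circ\phi+O(\tau)$, which equals $c+O(\tau)$ on $\Gamma$. Lemma A.2 gives $wf\ge c-C\tau^\theta$ on the image of $\phi$. Dividing by $w$ gives $f\ge F-C\tau^\theta$. ∎

We call the points of $\phi(\Gamma)$ *test points*. They depend on $F$ and not on $h$.

**Lemma A.5.** *Fix $\eta_0>0$. On any small cube $Q$, a deterministic policy finds an evaluated point with $f(x)\le\min_Qf+C\tau^\theta$ using at most $C\tau^{-\eta_0}$ evaluations.*

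*Proof.* Use Lemma A.4 with $\eta=\eta_0/(2d)$, and proceed in rounds. In each round, form $F$ from $V$, and evaluate $f$ at a minimizer $x_F$ of $F$ and at all test points. Stop if $|f-F|\le\Lambda\tau$ at all these points. Otherwise remove the eliminated candidates and start a new round.

By (1), $V$ never becomes empty. By Lemma A.1, there are at most $C\log(1/\tau)$ rounds. Each uses at most $CL^d\log(1/\tau)$ evaluations. At termination, Lemma A.4(iii) gives
$$f(x_F)\le\mu+\Lambda\tau\le\min_Qf+C\tau^\theta .\qquad∎$$

### A.3 Proofs of the Main Upper Bounds

*Proof of the upper bound in Theorem 2.* There is nothing to prove if $\theta(g)=0$. Otherwise fix $\theta\in(0,\theta(g))$. Apply Lemma A.5 to every small cube, with $\tau$ a small multiple of $\varepsilon^{1/\theta}$, and return the best evaluated point. This gives
$$N_f(\varepsilon)=O\big(\varepsilon^{-d/(\theta\nu)-\eta_0/\theta}\big).$$
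Let $\eta_0\downarrow0$ and $\theta\uparrow\theta(g)$. ∎

*Proof of Theorem 1(a).* We are in Case I. Take $\eta=d/(\nu(2\nu+d+1))$ in Lemma A.4. Then $L\delta\le1$ and
$$L^{2\nu+d+1}\le C\delta^{-d}.\tag{2}$$
Partition $\mathcal X$ into *large cubes* of side $L\delta$. On each large cube $Q$, run the following procedure.

1. If $V$ is empty, *mark* all small cubes in $Q$ and stop. Otherwise form $F$ and the families $\Phi_j$. Let $Z_j$ be the multiset of test points of $\Phi_j$.
2. For each $j$, use Fact 3 to choose $O(\sqrt L\log L)$ points of $Z_j$ that meet every set
$$\{x\in Q:|g(P(x))-F(x)|>2\Lambda\tau\},\qquad P\in\mathcal P_Q,$$
containing at least a fraction $L^{-1/2}$ of $Z_j$. Evaluate $f$ at the chosen points and at a minimizer $x_F$ of $F$.
3. If $|f-F|>\Lambda\tau$ at one of these points, remove the eliminated candidates and return to step 1.
4. Otherwise evaluate $f$ at all test points. Say that a patch *fails* if $|f-F|>3\Lambda\tau$ at one of its test points. Mark every small cube in $Q$ that meets the image of a failing patch, and stop.

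Finally, apply Lemma A.5 with $\eta_0=\eta/4$ to every marked cube, and return the best evaluated point.

*Accuracy.* Let $x^*$ minimize $f$. If $x^*$ lies in a marked cube, Lemma A.5 gives error at most $C\tau$. Otherwise $x^*$ lies in the image of a patch that did not fail. Lemma A.4(iii) then gives $f(x_F)\le\mu+\Lambda\tau\le f(x^*)+C\tau$.

*Cost of the procedure.* By Lemma A.1, step 2 runs at most $C\log(1/\tau)$ times on each large cube. Its total cost there is $O(\sqrt L\log^3(1/\tau))=O(L^d)$. Step 4 runs at most once and costs $O(L^d)$ by Lemma A.4(ii). There are $(L\delta)^{-d}$ large cubes, so the total is $O(\delta^{-d})$.

*Cost of the marked cubes.* Suppose that the large cube $Q$ is good. Then $P^\circ$ survives and step 4 is reached. By (1), $|g\circ P^\circ-F|\le2\Lambda\tau$ at the points chosen in the last run of step 2. By the choice of those points, this inequality holds on all but a fraction $L^{-1/2}$ of each $Z_j$.

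Wherever it holds, (1) gives $|f-F|\le3\Lambda\tau$. So at most $CL^{-1/2}n_j^d$ patches of $\Phi_j$ fail. Each meets at most $C(L/n_j)^d$ small cubes. Hence $Q$ contains at most $CL^{d-1/2}\log(1/\tau)$ marked cubes.

By Fact 1, at most $C(L\delta)^{2\nu}/\tau^2\le CL^{2\nu}$ large cubes are not good. Using (2), the total number of marked cubes is at most
$$C\delta^{-d}L^{-1/2}\log(1/\tau)+CL^{2\nu+d}\ \le\ C\delta^{-d}L^{-1/2}\log(1/\tau).$$
Each costs $O(L^{1/4})$ evaluations, so together they cost $O(\delta^{-d})$. Taking $\tau$ to be a small multiple of $\varepsilon$ completes the proof. ∎

## Appendix B. Lower Bounds

### B.1 Preliminary Results

Fix a smooth function $\chi:\mathbb R^d\to[0,1]$ that equals $1$ for $\|x\|\le1/2$ and $0$ for $\|x\|\ge1$.

**Lemma B.1.** *Let $c\in\mathbb R$, and let $\rho>0$ be small. Suppose that, for every $z\in\mathcal X$, some $h_z\in\mathcal H_B$ satisfies $g(h_z(z))<c-\varepsilon$, and $g(h_z(x))=c$ whenever $\|x-z\|\ge\rho$. Then $N_f(\varepsilon)=\Omega(\rho^{-d})$. If $h_z(x)$ equals one fixed vector whenever $\|x-z\|\ge\rho$, the same bound holds for $N_h(\varepsilon)$.*

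*Proof.* Choose $z$ uniformly among $M\asymp\rho^{-d}$ points whose $\rho$-balls are disjoint. Fix the random seed of the policy, and run it on constant answers. Its $n$ queries and its output meet at most $n+1$ balls. For every other center $z$, its run on $h_z$ is identical and fails. The average success probability is therefore at most $(n+1)/M$. ∎

For the lower bound in Proposition 1, choose a point $y$ where $g$ is differentiable with nonzero gradient, and choose $v$ with $\nabla g(y)\cdot v=-2$. Take $\rho=\varepsilon^{1/\nu}$ and $h_z(x)=y+\varepsilon\chi((x-z)/\rho)v$. These functions have bounded norm by Fact 1, and Lemma B.1 applies.

The next lemma extracts a family of curves from a failure of the one-sided Remez property.

**Lemma B.2.** *Suppose that $\theta\in(0,1]$ is rational and that $g$ does not have $\mathrm{OSR}(\theta)$. Then there are a rational $q\ge1$, polynomial curves $p_t$ of bounded degree and size, and numbers $c_t$, semialgebraic in $t$, such that as $t\downarrow0$,*
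$$c_t=g(p_t(t)),\qquad c_t-g(p_t(0))\asymp t^q,\qquad\sup_{s\in[t,1]}|g(p_t(s))-c_t|=O\big(t^{(q+1)/\theta}\big),$$
*where the middle quantity is positive.*

*Proof.* Fix $k$ and $R$ for which no $K$ works. For each $t\in(0,1/2]$, take a counterexample $(p_t,c_t,\xi_t)$ with $K=1/t$. Thus $\xi_t\in[0,1]$, $|g\circ p_t-c_t|\le\xi_t$ on $[t,1]$, and
$$\lambda_t:=c_t-g(p_t(0))>\xi_t^\theta/t .$$
By Fact 2, the choice can be made semialgebraic in $t$.

We have $\xi_t\le\xi_t^\theta<t\lambda_t$. Lipschitz continuity gives $\lambda_t\le\xi_t+Ct$. Hence $0<\lambda_t\le Ct$, and so $\lambda_t\asymp t^q$ for a rational $q\ge1$. It follows that $\xi_t=O(t^{(q+1)/\theta})$.

Finally, replace $c_t$ by $g(p_t(t))$. This changes $\lambda_t$ by at most $t\lambda_t$, and at most doubles the error on $[t,1]$. ∎

These curves are only approximately flat, and an exact evaluation could reveal the location of the well. We will move them onto an exact level set. The correction need not be smooth, but the next lemma shows that it is smooth over a long range of scales.

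**Lemma B.3.** *Let $e_t:[t,\sqrt t]\to\mathbb R^m$ be jointly semialgebraic in $(t,s)$, with $\|e_t\|\le M_t$ and $M_t>0$. There is $b>0$ such that, for all small $t$, the function $e_t$ is smooth on some interval $[\sigma t^b,\sigma]\subset[t,\sqrt t]$ and satisfies there*
$$\|e_t^{(j)}(s)\|\le C_jM_ts^{-j}\qquad\text{for all }j\ge0 .$$
*The exponent $b$ does not depend on $j$.*

*Proof.* Fix $t$. By Fact 2, $[t,\sqrt t]$ splits into a bounded number of intervals on which each coordinate of $e_t$ is analytic. On each interval, each coordinate solves an irreducible polynomial equation $\Psi(s,y)=0$ of bounded degree and of positive degree in $y$.

Call $\zeta\in\mathbb C$ *exceptional* if it is a breakpoint, or a zero of one of the following: the leading coefficient of some $\Psi$ in $y$, its discriminant in $y$, or $\Psi(\cdot,\pm2M_t)$. None of these polynomials vanishes identically, because $\Psi$ is irreducible and $\|e_t\|\le M_t$. So the number of exceptional points is bounded independently of $t$.

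Their moduli cut $[t,\sqrt t]$ into at most $D$ intervals, for a constant $D$. One of these, say $I$, has endpoint ratio at least $t^{-1/(2D)}$.

Suppose that $[s/2,2s]\subset I$. Then the disc $|\zeta-s|<s/2$ contains no exceptional point. Each coordinate of $e_t$ therefore extends holomorphically to this disc and omits the values $\pm2M_t$. By Schottky's theorem (Fact 5), it is bounded by $CM_t$ on $|\zeta-s|\le s/4$. Cauchy's estimates give the claim, with $b=1/(4D)$. ∎

### B.2 Proofs of the Main Lower Bounds

**Proposition B.4.** *Suppose that $g$ is regular and does not have $\mathrm{OSR}(\theta)$, where $\theta\in(0,1]$ is rational. Then there are $\gamma,\nu_0>0$ such that*
$$N_f(\varepsilon)=\Omega\big(\varepsilon^{-(1+\gamma)d/(\theta\nu)}\big)$$
*for all $\nu\ge\nu_0$, all $d$, and large $B$.*

*Proof.* Take $p_t$, $c_t$ and $q$ from Lemma B.2, and put $\tau=t^{(q+1)/\theta}$. For $s\in[t,\sqrt t]$ we have $\|p_t(s)-p_t(t)\|\le C\sqrt t$. Regularity and Fact 2 therefore give, for small $t$, a semialgebraic correction $e_t(s)$ with
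$$g\big(p_t(s)+e_t(s)\big)=c_t,\qquad\|e_t(s)\|\le C\tau .$$

Take $b$ and $\sigma$ from Lemma B.3, and fix $\nu_0>2(q+1)/(\theta b)$. For $\nu\ge\nu_0$, the radius $\rho=\tau^{1/\nu}$ satisfies $\rho^2\ge64d\,t^b$ once $t$ is small. For $z\in\mathcal X$, define
$$S(x)=\frac{\sigma\|x-z\|^2}{16d},\qquad h_z(x)=p_t(S(x))+\Big(1-\chi\Big(\frac{x-z}{\rho}\Big)\Big)e_t(S(x)).$$
The second term is taken to be zero for $\|x-z\|\le\rho/2$. Then $g(h_z(x))=c_t$ for all $x\in\mathcal X$ with $\|x-z\|\ge\rho$, and $g(h_z(z))=g(p_t(0))$.

It remains to bound the norm of $h_z$. The first term is a polynomial with bounded degree and coefficients. For the second, let $I$ be the least integer with $2^I\rho\ge2\sqrt d$. On $\mathcal X$,
$$1-\chi\Big(\frac{x-z}\rho\Big)=\sum_{i=1}^I\Big[\chi\Big(\frac{x-z}{2^i\rho}\Big)-\chi\Big(\frac{x-z}{2^{i-1}\rho}\Big)\Big].$$
The $i$-th summand is supported where $2^{i-2}\rho\le\|x-z\|\le2^i\rho\le4\sqrt d$. On that set, $S(x)\in[\sigma t^b,\sigma]$.

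By Lemma B.3 and the chain rule, the product of this summand with $e_t(S(x))$ has the form $\tau\psi_i((x-z)/(2^i\rho))$. Here $\psi_i$ is supported in the unit ball, and its derivatives up to order $k_0$ are bounded by $C$. By Fact 1, the second term of $h_z$ has norm at most
$$C\tau\sum_{i\ge1}(2^i\rho)^{-\nu}\le C\tau\rho^{-\nu}=C .$$
Thus $h_z\in\mathcal H_B$ for large $B$, uniformly in $t$ and $z$.

Given a small $\varepsilon$, take $t$ to be a large constant multiple of $\varepsilon^{1/q}$, so that $g(p_t(0))<c_t-\varepsilon$. Lemma B.1 gives the claim with $\gamma=1/q$. ∎

Theorem 1(b) is the case $\theta=1$.

To complete Theorem 2, recall that its outer functions are regular. If $\theta(g)<1$, Proposition B.4 gives $\liminf_{\nu\to\infty}\beta(g,\nu,d)\ge1/\theta$ for every rational $\theta\in(\theta(g),1]$. Let $\theta\downarrow\theta(g)$. If $\theta(g)=1$, the required bound $\beta\ge1$ follows from Proposition 1. ∎

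## Appendix C. Piecewise Linear Outer Functions

*Proof of Theorem 3(b).* Let $(y,u,v)$ be a trap. There are $s_0$ and $c>g'(y;u)$ such that $g'(y;u+sv)=c$ for $s\ge s_0$. For small $w$ we have $g(y+w)=g(y)+g'(y;w)$. Fix a small $\kappa>0$, and put $p_t(s)=y+tu+\kappa sv$ for $s\in[0,d]$. For small $t$,
$$g(p_t(s))=g(y)+tc\quad\text{for }s\ge ts_0/\kappa,\qquad g(p_t(0))=g(y)+t\,g'(y;u).$$
This violates Definition 1 with $\tau=0$ for every $K$, so $\theta(g)=0$. For the lower bound, apply Lemma B.1 to $h_z(x)=p_t(\|x-z\|^2)$, with $t\asymp\varepsilon$ and $\rho\asymp\sqrt\varepsilon$. ∎

*Proof of Theorem 3(a).* Choose a finite set $\mathcal A$ of affine functions such that $g$ is affine on the closure of every *face*. A face is a set on which each $A\in\mathcal A$ has a prescribed sign in $\{-,0,+\}$. Write $A_0$ for the linear part of $A$.

The function $g'(z;\cdot)$ depends only on the face of $z$. It is linear on every cone on which the functions $A_0$ with $A(z)=0$ have prescribed signs. Moreover,
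$$g(w)=g(z)+g'(z;w-z)\tag{3}$$
whenever every $A$ with $A(z)\ne0$ has the same sign at $w$ as at $z$. Indeed, the segment $(z,w]$ then lies in a single face.

Suppose that $g$ has no trap but fails $\mathrm{OSR}(1)$. Take $p_t$, $c_t$ and $q$ from Lemma B.2. All quantities below are semialgebraic in $t$, and $t$ is small. By Fact 2, each scalar quantity is zero or has a definite sign and order in $t$.

*Step 1: choice of scale.* Choose a rational $\omega\in(0,1)$ such that, for each $A\in\mathcal A$, the nonzero monomials of $s\mapsto A(p_t(s))$ have distinct orders in $t$ at $s=t^\omega$. This excludes only finitely many values of $\omega$. Put $y=p_t(0)$ and $y'=p_t(t^\omega)$. Then
$$A(y)\text{ and }A(y')-A(y)\text{ have different orders whenever both are nonzero.}\tag{4}$$

Also, each $A\circ p_t$ has constant sign on $[t^\omega/2,t^\omega]$. So on this interval $g\circ p_t=\ell\circ p_t$, where $\ell$ is a fixed affine function that agrees with $g$ on the closure of the face of $y'$.

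The polynomial $\ell\circ p_t-c_t$ is $o(t^q)$ on this interval. By the Remez inequality (Fact 5), it is also $o(t^q)$ at $0$. Hence $\ell_0(y'-y)=o(t^q)$.

Write the Puiseux expansion
$$y'-y=\sum_{i=1}^Mt^{r_i}v_i+o(t^q),\qquad0<r_1<\dots<r_M\le q,$$
where the sum may be empty. Then $\ell_0(v_i)=0$ for every $i$. Set $y_i=y+\sum_{j\le i}t^{r_j}v_j$.

We will show that $g(y_i)\le g(y_{i-1})$ for every $i$. This gives $g(y')\le g(y)+o(t^q)$. But Lemma B.2 says that $g(y')-g(y)$ is positive and of order $t^q$, which is a contradiction.

*Step 2: localization.* Fix $i$ and put $s=t^{r_i}$, so that $y'=y_{i-1}+sv_i+o(s)$. Call $A$ *near* if $A(y_{i-1})=o(s)$, and *far* otherwise. A far $A$ has $|A(y_{i-1})|=\Omega(s)$.

If $A$ is far and $A_0(v_i)\neq0$, then in fact $|A(y_{i-1})|/s\to\infty$. To see this, let $j\le i$ be the first index with $A_0(v_j)\ne0$. By (4), $A(y)$ is not of order $t^{r_j}$. There are two cases.

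- If $j<i$, no cancellation occurs, and $|A(y_{i-1})|=\Omega(t^{r_j})$.
- If $j=i$, then $A(y_{i-1})=A(y)$, which is neither $o(s)$ nor of order $s$.

The near functions have a common zero, because their values at $y_{i-1}$ tend to zero and the image of an affine map is closed. Let $z$ be the orthogonal projection of $y_{i-1}$ onto their common zero set. Then $u:=y_{i-1}-z=o(s)$.

It follows that every far function has the same nonzero sign at $z$, $y_{i-1}$, $y_i$ and $y'$. So (3) applies to the last three points. The function $G=g'(z;\cdot)$ does not depend on $t$, since the face of $z$ does not.

*Step 3: comparison.* The point $z$ lies in the closure of the face of $y'$. Therefore $G(y'-z)=\ell_0(y'-z)$. Dividing by $s$ and letting $t\downarrow0$ gives $G(v_i)=\ell_0(v_i)=0$.

For $s'>C\|u\|$, the signs of all $A_0(u+s'v_i)$ are constant in $s'$. On this range, $s'\mapsto G(u+s'v_i)$ is affine with slope $G(v_i)=0$. The range contains $s$, because $u=o(s)$.

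Since $(z,u,v_i)$ is not a trap, $G(u+sv_i)\le G(u)$. By (3), this says that $g(y_i)\le g(y_{i-1})$.

Thus $g$ has $\mathrm{OSR}(1)$. The rate follows from Theorem 1(a) and Proposition 1. ∎

## Appendix D. Proof of Proposition 2

When verifying Definition 1, we assume only that $|g\circ p-c|\le\tau\le1$ on $[1/2,1]$. This suffices because $K\ge2$.

**(a)** Let $g=\max_{i\le r}G_i$, where the $G_i$ are polynomials. Some $G_i\circ p$ equals $g\circ p$ on a subset of $[1/2,1]$ of measure at least $1/(2r)$. The Remez inequality gives $g(p(0))\ge G_i(p(0))\ge c-C\tau$.

For the Euclidean norm, translate so that $y_{\rm obs}=0$. The claim is immediate if $c\le\tau$. Otherwise the polynomial $\|p\|^2-c^2$ is bounded in absolute value by $3c\tau$ on $[1/2,1]$. Hence $\|p(0)\|^2\ge c^2-Cc\tau$, which gives $\|p(0)\|\ge c-C\tau$.

**(b)** The polynomial $\det(cI-p(s))$ is $O(\tau)$ on $[1/2,1]$, and hence at $0$. If $\lambda=c-g(p(0))>0$, then all eigenvalues of $cI-p(0)$ are at least $\lambda$. So $\lambda^r\le C\tau$, which proves $\mathrm{OSR}(1/r)$.

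Conversely, let $U$ be the $r\times r$ matrix with ones on the superdiagonal and zeros elsewhere. Put
$$M(s)=tI+sU,\qquad p(s)=-M(s)M(s)^\top .$$
Then $g(p(0))=-t^2$. For $s\ge1/K$ and $t\le1/(2K)$, the matrix $M(s)$ has determinant $t^r$, and $r-1$ of its singular values are at least $1/(2K)$. Its smallest singular value is therefore at most $(2K)^{r-1}t^r$. So $|g(p(s))|\le(2K)^{2r-2}t^{2r}$.

Property $\mathrm{OSR}(\theta)$ then forces $t^2=O(t^{2r\theta})$ as $t\downarrow0$. Hence $\theta\le1/r$.

**(c)** After an invertible linear change of coordinates, $g(y)=y_0+\|y'\|_2$ with $y'\in\mathbb R^{m-1}$. The first argument in (b), with $(c-y_0)^2-\|y'\|^2$ in place of the determinant, proves $\mathrm{OSR}(1/2)$.

On a three-dimensional subspace, $g$ equals
$$y_0+\sqrt{y_1^2+y_2^2}=\lambda_{\max}\begin{pmatrix}y_0+y_1&y_2\\y_2&y_0-y_1\end{pmatrix}.$$
So (b) gives $\theta(g)\le1/2$.

**(d)** For a trap, take $y=0$. Let $u$ have its first $j$ coordinates equal to $-1$ and the rest equal to $0$, and let $v$ be the first basis vector. Then $g'(0;u)=-1$, while $g'(0;u+sv)=0$ for $s\ge1$.

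Now let $d+1\le j\le m-d$ and $\nu>1$. The functions $f$ are uniformly Lipschitz, so grid search uses $O(\varepsilon^{-d})$ evaluations.

For the lower bound, let $w_0,\dots,w_d$ be the vertices of a regular simplex centered at the origin of $\mathbb R^d$. Let $h_z$ consist of the $d+1$ outputs $w_i\cdot(x-z)-2\varepsilon$, together with $j-d-1$ outputs equal to $-1$ and $m-j$ outputs equal to $0$. Then $g(h_z(z))=-2\varepsilon$.

For $\|x-z\|\ge C\varepsilon$, at least one of the first $d+1$ outputs is positive and at least one is negative. So at most $j-1$ outputs are negative, and at least $m-d\ge j$ are nonpositive. Hence $g(h_z(x))=0$, and Lemma B.1 applies with $\rho=C\varepsilon$. ∎

## Appendix E. Auxiliary Results

This appendix states the known results used above. A *semialgebraic family* is the collection of fibers of a single semialgebraic set.

**Fact 1 (Sobolev estimates).** For $h\in\mathcal H_B$ and cubes $Q\subset\mathcal X$ of side $a$ with disjoint interiors,
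$$\sum_QE_Q(h)^2\le Ca^{2\nu}.$$
Indeed, the Bramble–Hilbert lemma (Dupont and Scott, 1980), Sobolev embedding and scaling give $E_Q(h)\le Ca^\nu|h|_{H^{\nu+d/2}(Q)}$. The squared seminorms sum to at most $CB^2$.

Also, let $\psi$ be supported in the unit ball, with derivatives up to order $k_0$ bounded by $1$. Scaling the Fourier transform shows that $\psi((\cdot-z)/r)$ has $H^{\nu+d/2}$ norm at most $Cr^{-\nu}$ for $0<r\le4\sqrt d$.

**Fact 2 (semialgebraic sets; Bochnak et al., 1998).**

- Sets defined from semialgebraic sets by first-order formulas are semialgebraic.
- A semialgebraic family of nonempty sets has a semialgebraic selection.
- The members of a semialgebraic family of subsets of $\mathbb R$ have a bounded number of components.
- The members of a semialgebraic family of univariate functions are analytic outside a bounded number of points, and satisfy nonzero polynomial equations of bounded degree.
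- A semialgebraic function of $t$ has a Puiseux expansion as $t\downarrow0$.

**Fact 3 (nets and approximations).** A semialgebraic family has finite VC dimension (Goldberg and Jerrum, 1995). Consequently, for every Borel probability measure, the following hold with constants that depend only on the family.

- For $\zeta\in(0,1/2]$, some set of $O(\zeta^{-1}\log(1/\zeta))$ points in the support meets every member of measure at least $\zeta$ (Haussler and Welzl, 1987).
- Some list of $O(1)$ points in the support has an empirical measure within $1/4$ of the given measure on every member (Vapnik and Chervonenkis, 1971).

**Fact 4 (Yomdin–Gromov lemma; see Binyamini and Novikov, 2020).** Fix $l\in\mathbb N$ and a semialgebraic family of compact sets, each of dimension at most $d$, contained in a common bounded box. Every nonempty member is the union of the images of a bounded number of $C^l$ maps on $(0,1)^d$ whose partial derivatives of orders $1,\dots,l$ are bounded by $1$. These maps are Lipschitz, so they extend continuously to $[0,1]^d$ with images in the same set.

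**Fact 5 (Remez's inequality and Schottky's theorem).**

- A real polynomial of degree at most $k$ that is bounded in absolute value by $\xi$ on a subset of relative measure $\zeta>0$ of an interval is bounded by $(4/\zeta)^k\xi$ on the whole interval.
- A holomorphic function on the unit disc that omits the values $\pm2$, and has modulus at most $1$ at the origin, is bounded by an absolute constant on the disc of radius $1/2$.
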